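# The sample complexity of certifying data-driven abstractions of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sampled trajectories are needed before a Markov abstraction of a black-box system can be declared accurate. Outputs take finitely many values, samples are independent output words of length $h$, and the error is the expected fraction of mismatched outputs under the best coupling. A stopping rule is sound if it is unlikely to return a model with error above $\epsilon$, whatever the black box. For each stationary system, the least cost of a sound rule is $\exp(hR(\epsilon)/2+o(h))$ samples, where $R$ is the rate–distortion function of the output. The lower bound holds even if the black box is promised to have finite memory. A single rule attains it on a class of tame systems and on any countable family of stationary systems fixed in advance. This rule returns at most $e^{\gamma h}$ states, for any prescribed $\gamma>0$, and needs at most $\exp(hR(\epsilon)+o(h))$ samples on every stationary system. No sound rule improves this second exponent on all ergodic systems. If the simulator can be restarted from visited states, the cost becomes subexponential for stationary systems with a transition density, while the lower bound persists for deterministic ones with unknown initial distribution.

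## 1 Introduction

A finite abstraction makes it possible to analyse a continuous system with algorithms designed for finite-state models [2]. When the dynamics can only be simulated, the abstraction is built from sampled trajectories. One must then decide, from the same data, when it is good enough.

Banse, Romao, Abate and Jungers [1] build Markov chains whose states record the last $\ell$ outputs, and increase $\ell$ until successive chains are close. They support this stopping rule with experiments and leave the sampling error open. Other guarantees are one-sided or rely on prior knowledge. The scenario approach of [3] bounds the probability of words missing from the abstraction, but not that of spurious words. The bounds of [4] need Lipschitz constants, and those of [5] need information on a transfer operator. Rate–distortion theory is used in [6] to bound from below the size of non-probabilistic abstractions, but not the amount of data.

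To see the difficulty, take the map $x\mapsto 2x \bmod 1$ with a uniform initial state, and let the output indicate which half of the interval contains $x$. The output is a fair coin, so memory 1 is exact. Now take a counter that runs through a binary de Bruijn cycle of order $k$ from a uniform position. All its abstractions of memory less than $k$ are also the fair coin, although it has only $2^k$ trajectories. A rule that compares successive abstractions stops at once on both systems, and for long horizons it is wrong on the second. A rule that avoids such mistakes must be slow on the first system too. The question is how slow.

In this paper we answer this question for every stationary system, with no assumption of observability, smoothness or mixing. Let $e^{hR+o(h)}$ be the length of the shortest list of trajectories that represents the system with error $\epsilon$ over horizon $h$. *The cost of a sound certificate is the square root of this length.* We give one procedure that reaches this cost on a broad class of systems without being told a model. We prove that no procedure reaches it on all ergodic systems at once, and that the best universal exponent is $R$. Finally, we show that a restartable simulator removes the exponential cost for noisy systems, but not for deterministic ones.

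Several ingredients come from earlier work.

- Estimation in our metric, without certificates, is studied in [7, 8].
- The small size of our abstractions is a consequence of Austin's decomposition theorem [9] and Marton's coupling [10].
- Collision statistics and square-root laws are classical for testing against a *known* distribution [11, 12], also in transport metrics [13].
- The moment matching in Section 3.3 follows [14, 15].
- The entropy bound in Section 3.4 is in the manner of Birch [16].

The usual hard instances of distribution testing are not stationary. We replace them using a closing lemma for arbitrary stationary processes, whose proof uses the region-growing technique of [17, 18].

Section 2 sets up the problem and describes the procedure. Section 3 states and proves the results, Section 4 gives examples, and Section 5 concludes.

## 2 Definitions and methodology

### 2.1 Definitions

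A *system* $\Sigma$ is given by
$$x_{k+1}\sim T(\cdot\,|\,x_k),\qquad y_k=g(x_k),\qquad x_0\sim\nu .$$
Here $T$ is a stochastic kernel on a Borel subset of a Euclidean space, and $g$ is a measurable map into a known alphabet $\mathcal A$ of size $a\ge2$. We write $\mu_h$ for the law of $Y=y_0\dots y_{h-1}$. The system is *stationary* if $\nu$ is invariant, and *ergodic* if moreover its output is ergodic. It is *deterministic* if every $T(\cdot|x)$ is a Dirac measure. Every stationary process on $\mathcal A$ is the output of a deterministic stationary system, namely the shift on a Cantor set.

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and Kullback–Leibler divergence, and $\|\cdot\|$ for total variation distance, with values in $[0,1]$.

**Definition 1 (Error).** For two words of equal length, let $d$ be the fraction of positions where they differ. For two laws on such words, let $\bar d$ be the minimum of $\mathbb E\,d$ over all couplings. An *abstraction* is a finite Markov chain with an initial distribution and an output map. If its output law is $\hat\mu_h$, its *error* is $\bar d(\mu_h,\hat\mu_h)$.

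This is Ornstein's metric [19], and $\bar d\le\|\cdot\|$. It controls the expectation of every statistic of the whole trajectory that is Lipschitz for $d$.

The distance of [1], which adds the masses of spurious and missing words, is too weak once arbitrary abstractions are allowed. A model that outputs one sampled word with probability $1-\eta$, and a uniform word otherwise, is within $\eta$ of the system in that distance.

**Definition 2 (Rate–distortion function).** Let $M_h(\epsilon)$ be the least size of a set $C\subseteq\mathcal A^h$ with $\mathbb E\min_{w\in C}d(Y,w)\le\epsilon$. For a stationary system and $\epsilon>0$, put
$$R(\epsilon)=\lim_{h\to\infty}\tfrac1h\log M_h(\epsilon).$$

Concatenating two such sets shows that $\log M_h$ is subadditive, so the limit exists. It also shows that $R$ is midpoint convex. Being bounded, $R$ is continuous on $(0,\infty)$. For ergodic systems it is Shannon's rate–distortion function, and it tends to the entropy rate as $\epsilon\to0$ [20].

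Fix $\epsilon>0$ and $0<\delta\le1/4$ for the rest of the paper.

**Definition 3 (Soundness and cost).** Given $h$, a *procedure* draws independent samples from $\mu_h$ one at a time. It may use internal randomness, and it may stop and return an abstraction. It is *sound* on a class of systems if, for every $h$ and every system in the class,
$$\mathbb P(\text{it stops and the error exceeds }\epsilon)\le\delta .$$
Its *cost* $N_h$ on a system is the least $N\ge1$ such that it stops within $N$ samples with probability at least $1/2$. The cost is infinite if there is no such $N$.

Let $\mathcal M$ be the class of stationary systems whose output is a Markov process of some finite order with positive transition probabilities. For these systems the abstraction of [1] is exact once its memory is large enough.

**Definition 4 (Tameness).** A system is *tame* if for every $\eta>0$ there are $t$ and a law $S$ on $\mathcal A^t$ such that $\mu_{Kt}\le e^{\eta Kt}S^{\otimes K}$ for all large $K$.

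Section 4 shows that stationary finite-state systems, Sturmian systems and many hyperbolic systems are tame.

### 2.2 Markov chains with compressed memory

Our abstractions remember a short label of each past block of outputs, and draw the rest of the block at random.

**Definition 5 (Scheme).** A *scheme* consists of:

- a block length $t$, a set $C\subseteq\mathcal A^t$ and a map $q:\mathcal A^t\to C$;
- a label map $\psi$ from $C$ onto a set $\mathcal Z$;
- a positive rational law $S$ on $C$, and positive rationals $\beta$ and $(r_z)_{z\in\mathcal Z}$.

With $S_z=S(\cdot\,|\,\psi=z)$, we require
$$\bar d(\lambda,S_z)<\frac\beta t\,D(\lambda\|S_z)+r_z\quad\text{for all } z \text{ and all laws }\lambda\text{ on }\psi^{-1}(z).\tag{1}$$

Condition (1) does not involve the system. It is a strict inequality between computable continuous functions on a simplex, so the schemes can be effectively enumerated as $s_1,s_2,\dots$

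For $h\ge t$, let $K=\lfloor h/t\rfloor$, and let $B_1,\dots,B_K$ be the successive blocks of length $t$ of $Y$. Put $U_i=q(B_i)$ and $Z_i=\psi(U_i)$. Let $U=(U_i)_{i\le K}$, let $Z=(Z_i)_{i\le K}$, and let $\pi$ be the law of $Z$.

Given an estimate $\hat\pi$ of $\pi$, the *model* of the scheme draws $z\sim\hat\pi$. It emits independent blocks with laws $S_{z_1},\dots,S_{z_K}$, and then a fixed letter forever. As a Markov chain it stores the time, the labels so far and the current block. It therefore has at most $h|C||\mathcal Z|^K+1$ states.

### 2.3 Construction and certification of abstractions

The procedure uses a *reference* process $Q$. It is a mixture, with positive weights, of all the processes $S^{\otimes\infty}$, where $S$ is a rational law on words of some length. If a countable family $\mathcal F$ of systems is of special interest, we add their output processes to the mixture. Every tame system, and every member of $\mathcal F$, then satisfies
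$$\mu_h\le e^{o(h)}Q_h.\tag{2}$$

Fix a scheme. Let $G$ be the average of the uniform law on $C^K$ and the law of $U$ under $Q_h$. Put
$$\Phi=\frac1K\sum_{i=1}^K\Big[d(B_i,U_i)+r_{Z_i}-\frac\beta t\log S(U_i)\Big].$$
From $N$ samples, compute the empirical mean $\hat\Phi$ of $\Phi$ and the empirical laws $\hat\pi$ of $Z$ and $\hat\lambda$ of $U$. Compute also the weighted collision count
$$\hat\Gamma=\binom N2^{-1}\sum_{n<n'}\frac{\mathbf 1\{U^{(n)}=U^{(n')}\}}{G(U^{(n)})}.$$
We use two lower estimates of $H(U)$:
$$\hat H_1=H(\hat\lambda)-1,\qquad \hat H_2=-\frac1N\sum_{n=1}^N\log G(U^{(n)})-\log\max(1,\hat\Gamma)-2 .$$

Let $c_j=\max\big(2^j,\,c(s_j,\delta2^{-j-2})\big)$, where $c(\cdot,\cdot)$ is the constant in Lemma 1 below.

**Algorithm 1** (with size parameter $\gamma>0$).

1. Consider every scheme $s_j$ with $t\le h$ and $h|C||\mathcal Z|^K+1\le e^{\gamma h}$.
2. Schedule its test 1 at sample size $\lceil c_jh^2|C|^K\rceil$, and its test 2 at sample size $\lceil c_jh^2(|C|^{K/2}+|\mathcal Z|^K)\rceil$.
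3. Draw samples. When the size scheduled for test $i$ of a scheme is reached, check whether
$$\hat\Phi-\frac{\beta}{Kt}\hat H_i+\frac{t+2}{h}\le\epsilon.\tag{3}$$
4. At the first success, return the model given by that scheme and $\hat\pi$.

## 3 Technical results

We begin with the inequality behind test (3). It shows that the only expensive part of a certificate is a lower bound on an entropy.

**Proposition 1.** *For every system, scheme and $\hat\pi$, and every $h\ge t$, the error of the model is at most*
$$\mathbb E\Phi-\frac{\beta}{Kt}H(U)+\|\pi-\hat\pi\|+\frac th .$$

*Proof.* Given $Z$, generate pairs $(U_i,V_i)$ in order. At step $i$, use an optimal coupling of the law of $U_i$ given $(Z,U_1,\dots,U_{i-1})$ with $S_{Z_i}$. Given $Z$, the $V_i$ are then independent with laws $S_{Z_i}$. By (1) and the chain rule,
$$\sum_i\mathbb E\big[d(U_i,V_i)-r_{Z_i}\big]\le\frac\beta t\,\mathbb E\,D\Big(P_{U|Z}\,\Big\|\,\bigotimes_iS_{Z_i}\Big)\le\frac\beta t\,D(P_U\|S^{\otimes K}).$$
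The last divergence equals $-\sum_i\mathbb E\log S(U_i)-H(U)$. Add $\sum_i\mathbb E\,d(B_i,U_i)$ and divide by $K$. Replacing $\pi$ by $\hat\pi$ costs at most $\|\pi-\hat\pi\|$, and the last $h-Kt$ letters cost at most $t/h$. ∎

In our main result, $R$ always refers to the system on which the procedure is run.

**Theorem 1.**

**(i)** *Algorithm 1 is sound on all systems and returns at most $e^{\gamma h}$ states. On every stationary system,*
$$\limsup_{h\to\infty}\tfrac1h\log N_h\le R(\epsilon).$$
*On every stationary system that is tame or belongs to $\mathcal F$,*
$$\lim_{h\to\infty}\tfrac1h\log N_h=\tfrac12R(\epsilon).$$

**(ii)** *Every procedure that is sound on $\mathcal M$ satisfies, on every stationary system,*
$$\liminf_{h\to\infty}\tfrac1h\log N_h\ge\tfrac12R(\epsilon).$$

**(iii)** *Let $\epsilon<1-1/a$. For every procedure that is sound on $\mathcal M$, there is a deterministic ergodic system on which*
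$$\limsup_{h\to\infty}\tfrac1h\log N_h\ge R(\epsilon)>0 .$$

Taking $\mathcal F=\{\Sigma\}$ shows that $R(\epsilon)/2$ is the optimal exponent on each stationary system $\Sigma$. Part (iii) shows that the second claim on $N_h$ in (i) cannot extend to all ergodic systems.

### 3.1 Upper bounds

Let $\lambda$ be the law of $U$, and put $\Gamma=\sum_u\lambda(u)^2/G(u)\ge1$.

**Lemma 1.** *For every scheme $s$ and $\delta'>0$ there is a constant $c=c(s,\delta')$ such that, for every system and $h\ge t$, each of the following holds with probability at least $1-\delta'$.*

- *(a) If $N\ge ch^2|\mathcal Z|^K$, then $|\hat\Phi-\mathbb E\Phi|\le1/h$ and $\|\hat\pi-\pi\|\le1/h$.*
- *(b) If $N\ge ch^2|C|^K$, then $H(U)-2\le\hat H_1\le H(U)$.*
- *(c) If $N\ge ch^2|C|^{K/2}$, then $H(U)-\log\Gamma-4\le\hat H_2\le H(U)$.*

*Proof.* An empirical law on $M$ points has expected total variation error at most $\frac12\sqrt{M/N}$, and $\Phi$ is bounded in terms of $s$ alone. The inequalities of Markov and Chebyshev give (a).

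Now let $M=|C|^K\le a^h$. Part (b) follows in the same way from $|H(\lambda)-H(\hat\lambda)|\le\|\lambda-\hat\lambda\|\log M+\log2$.

For (c), note that $\mathbb E\hat\Gamma=\Gamma$ and $G\ge1/(2M)$. The variance formula for U-statistics gives
$$\operatorname{Var}\hat\Gamma\le\frac4N\sum_u\frac{\lambda(u)^3}{G(u)^2}+\frac4{N^2}\sum_u\frac{\lambda(u)^2}{G(u)^2}\le\frac{4\sqrt{2M}}N\,\Gamma^{3/2}+\frac{8M}{N^2}\,\Gamma .$$
For large $c$, two things therefore hold with the required probability. First, $\max(1,\hat\Gamma)$ is within a factor 2 of $\Gamma$. Second, the empirical mean of $-\log G(U)\in[0,\log2M]$ is within 1 of its expectation. That expectation is $H(U)+D(\lambda\|G)$, and $0\le D(\lambda\|G)\le\log\Gamma$ by Jensen's inequality. ∎

We use the following deep result, in which $\bar d$ refers to the alphabet $A$.

**Theorem A** (Austin [9, Theorem C]). *For every $r>0$ there are $c,\kappa>0$ such that the following holds for every finite set $A$ and all sufficiently large $n$. Let $\sigma$ be a law on $A^n$ with marginals $\sigma_i$, and let $E=\sum_iH(\sigma_i)-H(\sigma)$. Then $A^n$ has a partition into at most $ce^{cE}$ cells in which one exceptional cell has mass less than $r$. Every other cell $P$ has positive mass and satisfies*
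$$\bar d\big(\lambda,\sigma(\cdot|P)\big)\le\frac1{\kappa n}D\big(\lambda\|\sigma(\cdot|P)\big)+r\quad\text{for all laws }\lambda .$$

**Lemma 2.** *Let $\Sigma$ be stationary and $\eta>0$. There are $\epsilon_1<\epsilon$ and a sequence of schemes, with a common $\beta$ and with $t\to\infty$, such that*
$$|C|\le e^{t(R(\epsilon)+\eta)},\qquad|\mathcal Z|\le e^{\eta t},\qquad\mathbb E\Phi-\frac\beta tH(U_1)\le\epsilon_1,$$
*and $\sup_K\big[H(U_1)-H(U_1,\dots,U_K)/K\big]=o(t)$.*

*Proof.* By continuity of $R$, there are $\epsilon_0<\epsilon$, a length $t_0$ and a set $C_0\subseteq\mathcal A^{t_0}$ of size at most $e^{t_0(R(\epsilon)+\eta)}$ whose expected distance from the output is at most $\epsilon_0$. Replace each successive output block of length $t_0$ by a nearest word of $C_0$. This gives a stationary process $W_1,W_2,\dots$ Let $\Delta_k\ge0$ be the excess of $H(W_1,\dots,W_k)/k$ over its limit, so that $\Delta_k\to0$.

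Choose a rational $r>0$ with $\epsilon_1:=\epsilon_0+5r<\epsilon$. Take $c,\kappa$ from Theorem A, decreasing $\kappa$ to make it rational. Fix $m$ with $c\Delta_m<\eta/2$.

For large $n$ put $t=t_0mn$. Apply Theorem A to the law $\sigma$ of $(W_1,\dots,W_{mn})$, with $A=C_0^m$. Here $E\le mn\Delta_m$, so there are at most $ce^{\eta t/2}\le e^{\eta t}$ cells.

Let $C$ be the support of $\sigma$, and let $\psi$ give the cell of a word. Let $q$ be the blockwise nearest-word map, modified on a null set so that it takes values in $C$. Put $\beta=t_0m/\kappa$, so that $\beta/t=1/(\kappa n)$. Put $r_z=2$ on the exceptional cell and $r_z=2r$ on the others.

The distance $d$ counted in letters is at most the distance counted in elements of $A$. Hence (1) holds for $\sigma$ with a positive margin. It still holds for any rational law $S$ on $C$ that is close enough to $\sigma$, and we may also require $\frac\beta tD(\sigma\|S)\le r$. Then
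$$\mathbb E\Phi-\frac\beta tH(U_1)=\mathbb E\,d(B_1,U_1)+\mathbb E\,r_{Z_1}+\frac\beta tD(\sigma\|S)\le\epsilon_0+4r+r .$$
Finally, $H(U_1)-H(U_1,\dots,U_K)/K\le mn\Delta_{mn}=o(t)$. ∎

*Proof of Theorem 1(i).* By a union bound, with probability at least $1-\delta$ the relevant conclusions of Lemma 1 hold in all scheduled tests. On this event the left side of (3) bounds the error, by Proposition 1. This proves soundness. The size bound is imposed in step 1.

Let $\Sigma$ be stationary and $0<\eta<\gamma$. Fix a scheme from Lemma 2 with $t$ so large that
$$\sup_K\Big[\mathbb E\Phi-\frac\beta{Kt}H(U)\Big]<\epsilon .$$
For large $h$ this scheme is admitted in step 1, and on the same event its test 1 succeeds. The algorithm has thus stopped within $O(h^2e^{h(R(\epsilon)+\eta)})$ samples.

If (2) holds, then $\lambda\le e^{o(h)}G$, so $\log\Gamma=o(h)$. Test 2 then also succeeds for large $h$, within $O(h^2e^{h(R(\epsilon)/2+\eta)})$ samples. Let $\eta\to0$. The matching lower bound is part (ii), proved next. ∎

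By Lemma 1(a), the model of this scheme is already accurate after $O(h^2e^{\eta h})$ samples. All further samples serve only to certify it.

### 3.2 The lower bound

We compare $\Sigma$ with a random system made of a limited number of short periodic orbits. The next lemma supplies the orbits. It has to give an exact decomposition, because exponentially many samples could detect a small bias.

The *window law* of a periodic sequence is the law of $h$ consecutive letters read from a uniform position.

**Lemma 3 (Closing lemma).** *Let $\Sigma$ be stationary and $\eta>0$. For all large $h$, the law $\mu_h$ is a finite mixture of window laws of periodic sequences, in which periods above $e^{\eta h}$ have total weight at most $\eta$.*

*Proof.* **Step 1: cycles.** On the $n=a^h$ words of length $h$, consider the arc weights $F(u,v)=\mu_{2h}(uv)$. Both marginals of $F$ equal $\mu_h$, so $F$ is a circulation. Let $k=\lfloor e^{\eta h}/(2h)\rfloor$. While the support contains a directed cycle of length at most $2k$, subtract the largest possible multiple of that cycle. This leaves a circulation $f\le F$ with no such cycle. Decompose $f$ into cycles too.

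Drawing $(u,v)\sim F$ and reading $uv$ from a uniform offset in $\{0,\dots,h-1\}$ gives the law $\mu_h$. The same operation on a cycle $u_1,\dots,u_j$ gives the window law of the periodic sequence $(u_1\dots u_j)^\infty$, whose period is at most $jh$. It therefore suffices to show that the total mass of $f$ tends to zero.

**Step 2: an order with little backward weight.** Define $\alpha$ by $(1+\alpha)^k=n+1$. We order the vertices by recursive splitting.

Given a set $V$ with $|V|\ge2$, pick $v\in V$. In the support of $f$ restricted to $V$, the out-ball and the in-ball of radius $k$ around $v$ meet only at $v$. One of them thus has at most $(|V|+1)/2\le3|V|/4$ vertices.

Suppose it is the out-ball. Let $V_j$ be the out-ball of radius $j$, and put $w_j=1/n+f(V_j\times V_j)$. Since $w_k\le(n+1)w_0$, some $j<k$ has $w_{j+1}\le(1+\alpha)w_j$. The arcs from $V_j$ to $V\setminus V_j$ then weigh at most $\alpha w_j$. Place $V_j$ after $V\setminus V_j$, and recurse on both parts. In the case of the in-ball, argue symmetrically and place the ball first.

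There are $n-1$ splits, and each arc lies inside the selected ball at most $\log_{4/3}n$ times. So for large $h$ the backward arcs of the final order weigh at most
$$\alpha(1+\log_{4/3}n)\le b:=e^{-\eta h/2}.$$

**Step 3: the remainder is small.** Following this order, cut $[0,1]$ into intervals of lengths $\mu_h(u)$, with midpoints $x(u)$. Since $f$ is a circulation, the forward weight across any point equals the backward weight, which is at most $b$. Integrating over the point gives
$$\sum_{u,v}f(u,v)\,|x(u)-x(v)|\le2b .$$
Hence the arcs with $|x(u)-x(v)|>\sqrt b$ have $f$-mass at most $2\sqrt b$.

As $f$ has no loops, its other arcs lie in $\mathcal E=\{(u,v):u\ne v,\ |x(u)-x(v)|\le\sqrt b\}$. For such a pair, every point of the interval of $u$ is within $2\sqrt b$ of every point of the interval of $v$. Thus $(\mu_h\otimes\mu_h)(\mathcal E)\le4\sqrt b$. The data-processing inequality gives
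$$F(\mathcal E)\log\frac1{4\sqrt b}\le D(F\|\mu_h\otimes\mu_h)+\log2=2H(\mu_h)-H(\mu_{2h})+\log2 .$$
The right side is $o(h)$, because $H(\mu_h)/h$ converges. The logarithm on the left grows linearly in $h$. So $f(\mathcal E)\le F(\mathcal E)\to0$. ∎

The next lemma says that a model cannot match a random system it has not seen, unless that system is large.

**Lemma 4.** *Let $\theta_1,\dots,\theta_m$ be i.i.d. random laws on $\mathcal A^h$, taking finitely many values, with mean $\mu_h$. Suppose that, with probability at least $1-\eta$, all nonzero masses of $\theta_1$ are at least $1/L$. Let $\rho=\sum_ip_i\theta_i$, where the $p_i>0$ are fixed and sum to one. If a fixed law $\hat\mu$ satisfies $\mathbb P(\bar d(\hat\mu,\rho)\le\epsilon')\ge1/9$, then*
$$M_h\big(\epsilon'+2\eta+3\sqrt{p_{\max}}\big)\le\Big\lceil\frac L{\eta\,p_{\min}}\Big\rceil .$$

*Proof.* Changing $\theta_i$ changes $\bar d(\hat\mu,\rho)$ by at most $p_i$. By the Efron–Stein inequality its variance is at most $p_{\max}$. By Chebyshev's inequality its mean is at most $\epsilon'':=\epsilon'+3\sqrt{p_{\max}}$.

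Put $\Lambda=L/p_{\min}$. From an optimal coupling of $\hat\mu$ and $\rho$, delete the pairs $(w,y)$ with $\rho(y)<1/\Lambda$. Such a $y$ is charged only by laws $\theta_i$ that violate the mass condition, so the expected deleted mass is at most $\eta$. Each remaining entry is at most $\hat\mu(w)\le\Lambda\hat\mu(w)\rho(y)$.

Let $J$ be the expectation of what remains. Then
$$J\le\Lambda\,\hat\mu\otimes\mu_h,\qquad\sum_{w,y}J(w,y)d(w,y)\le\epsilon''.$$
Moreover $\sum_wJ(w,y)=\alpha(y)\mu_h(y)$, where $0\le\alpha\le1$ and $\mathbb E\,\alpha(Y)\ge1-\eta$.

Draw a list of $n=\lceil\Lambda/\eta\rceil$ independent words from $\hat\mu$. Given $y$, accept each listed word $w$ with probability $J(w,y)/(\Lambda\hat\mu(w)\mu_h(y))$. No word is accepted with probability at most $e^{-n\alpha(y)/\Lambda}$. Otherwise the first accepted word has law proportional to $J(\cdot,y)$; let $\ell(y)$ be its mean distance from $y$.

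The expected distance from $y$ to the list is at most $1$, and also at most $\ell(y)+e^{-n\alpha(y)/\Lambda}$. It is therefore at most
$$1-\alpha(y)+\alpha(y)\ell(y)+\alpha(y)e^{-n\alpha(y)/\Lambda}.$$
The last term is at most $\Lambda/n\le\eta$. Averaging over $y\sim\mu_h$ gives at most $\epsilon''+2\eta$, and some list achieves this. ∎

*Proof of Theorem 1(ii).* We first show that a procedure sound on $\mathcal M$ is sound on all stationary systems. Let $\rho$ be the law of $h$ letters of a stationary process, and mix it with the uniform law with weight $\tau$. The result is positive and its two $(h-1)$-marginals agree, so it comes from a member of $\mathcal M$. Let $\tau\to0$. For every $N$ and $\zeta>0$, the probability under $\rho$ of stopping within $N$ samples with error above $\epsilon+\zeta$ is then at most $\delta$. Now let $N\to\infty$ and $\zeta\to0$.

Fix $0<\eta<1/4$, and let $h$ be large with $N=N_h$ finite. Put $m=\lceil N^2/\eta^2\rceil$. Draw window laws $\theta_1,\dots,\theta_{m+N}$ independently from the mixture of Lemma 3. Their average $\rho$ is the output law of a stationary system, namely a disjoint union of cycles.

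Run the procedure on $\rho$, generating each sample by first choosing a uniform index $i$ and then drawing from $\theta_i$. The first $N$ indices are distinct with probability at least $1-\eta^2$. Given distinct indices, and averaging over the $\theta_i$, the samples are i.i.d. with law $\mu_h$. So with probability at least
$$(1-\eta^2)/2-\delta>1/9,$$
the indices are distinct and the procedure returns, within $N$ samples, a law $\hat\mu$ with $\bar d(\hat\mu,\rho)\le\epsilon$.

Condition on the indices, their laws $\theta_i$, the samples and the internal randomness. This fixes $\hat\mu$ and leaves the other $m$ laws i.i.d. Their average $\rho'$ satisfies $\|\rho-\rho'\|\le N/m\le\eta$. Hence some fixed $\hat\mu$ has $\mathbb P(\bar d(\hat\mu,\rho')\le\epsilon+\eta)\ge1/9$.

Lemma 4 with $L=e^{\eta h}$ gives $M_h(\epsilon+6\eta)\le\lceil e^{\eta h}m/\eta\rceil$. Therefore
$$\liminf_{h\to\infty}\tfrac2h\log N_h\ge R(\epsilon+6\eta)-\eta .$$
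Let $\eta\to0$. ∎

### 3.3 No procedure is optimal everywhere

A small proportion of repeated trajectories can produce the same collisions as a system with few trajectories. The following lemma makes this precise.

The *pattern* of $n$ random indices is the partition of $\{1,\dots,n\}$ into classes of equal indices, except that each occurrence of index $0$ forms its own class.

**Lemma 5.** *Let $0<\eta<1$. There are a constant $c$ and, for each $n$, random finite probability vectors $(p_0,p_1,\dots)$ and $(p'_1,p'_2,\dots)$ with the following properties as $n\to\infty$.*

- *With probability $1-o(1)$, we have $p_0\ge1-\eta$ and all $p_i'$ lie in $[n^{-1-\eta}/c,\ cn^{-1-\eta}]$.*
- *The patterns of $n$ independent draws from $p$ and from $p'$ have unconditional laws at total variation distance $o(1)$.*

*Proof.* Fix an integer $k\ge1/\eta$. Let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. For $0<\xi<1$, the measures
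$$\omega=\sum_jL_j(\xi)^+\,\delta_j,\qquad\omega'=\delta_\xi+\sum_jL_j(\xi)^-\,\delta_j$$
have equal moments of orders $0,\dots,k$. Here $\delta_x$ is a Dirac measure. Normalise both to probability measures. For small $\xi$ we have $\omega(0)>1-\eta$ and $\omega'(0)=0$.

Put $\tau=n^{-\eta}$. Give index $0$ the intensity $2n\omega(0)$. For each $x>0$ in the support of $\omega$, create a Poisson number of indices, with mean $2n\omega(x)e^{\tau x}/(\tau x)$, each of intensity $\tau x$. Let $p$ be the normalised vector of intensities, and construct $p'$ from $\omega'$ in the same way. In both cases the total intensity is $(2+o(1))n$ in probability. This gives the first property.

Now draw each index a Poisson number of times, with mean equal to its intensity. The numbers of classes of sizes $i=1,2,\dots$ are independent Poisson variables with means
$$\frac{2n}{i!}\int(\tau x)^{i-1}\,d\omega(x).$$
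For $i\le k+1$ these means are the same for $\omega'$. The remaining means sum to $O(n\tau^{k+1})=o(1)$. So the two lists of class sizes can be coupled to agree with probability $1-o(1)$.

With probability $1-o(1)$ there are at least $n$ draws. Put them in uniformly random order. Given the intensities and the number of draws, the first $n$ are independent with law $p$, respectively $p'$. ∎

*Proof of Theorem 1(iii).* For a law $\sigma$ on $\mathcal A^m$, let $[\sigma]$ be the process of independent $\sigma$-blocks with a uniform phase. It is stationary and ergodic. Write $R_\sigma$ for its rate–distortion function.

**Claim.** Suppose $R_\sigma(\epsilon)>0$ and $0<\eta<1$. For every large multiple $h$ of $m$, put
$$\bar\sigma=\sigma^{\otimes h^2/m},\qquad N=\lceil e^{(1-\eta)hR_\sigma(\epsilon)}\rceil .$$
Then there is a law $\sigma'\ge(1-\eta)\bar\sigma$ on $\mathcal A^{h^2}$ such that, on $[\sigma']$ at horizon $h$, the procedure stops within $N$ samples with probability less than $0.45$.

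To prove this, apply Lemma 5 with $n=2N$. Draw independent words $w_i\sim\bar\sigma$, and set
$$\sigma^{(1)}=p_0\bar\sigma+\sum_{i\ge1}p_i\delta_{w_i},\qquad\sigma^{(2)}=\sum_{i\ge1}p_i'\delta_{w_i}.$$
A sample of $[\sigma^{(j)}]$ can be generated from two independent blocks and a uniform offset. Unconditionally, the $2N$ blocks are obtained by filling each class of the pattern with an independent $\bar\sigma$-word. So the unconditional laws of $N$ samples from the two systems are at distance $o(1)$.

Suppose the claim fails for infinitely many $h$. For these $h$, the procedure stops within $N$ samples with probability at least $0.45-o(1)$ on $[\sigma^{(1)}]$, and hence on $[\sigma^{(2)}]$. By soundness, it stops on $[\sigma^{(2)}]$ with an accurate model with probability at least $0.2-o(1)$.

Let $\theta_i$ be the law of $h$ letters of $w_i$ read from a uniform position in $\{0,\dots,h^2-h-1\}$. Its nonzero masses are at least $h^{-2}$. Its mean is $[\sigma]_h$, because $m$ divides $h^2-h$. Moreover, $[\sigma^{(2)}]_h$ is within $1/h$ of $\sum_ip_i'\theta_i$ in total variation.

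Condition on $p'$, the drawn indices and their words, the offsets and the internal randomness. As in the proof of (ii), we can fix these data so that $p'$ satisfies the bounds of Lemma 5 and the returned model is accurate with conditional probability at least $1/9$. The drawn indices have total weight $O(n^{-\eta})$.

Apply Lemma 4 to the other indices, with renormalised weights. For every fixed $\zeta>0$, the process $[\sigma]$ then satisfies
$$M_h(\epsilon+\zeta)=O(h^2N^{1+\eta})=e^{(1-\eta^2)hR_\sigma(\epsilon)+o(h)}$$
for infinitely many $h$. This contradicts the continuity of $R_\sigma$, and proves the claim.

**Iteration.** Let $\sigma_0$ be uniform on $\mathcal A$, and choose $\eta_0>0$ with $\epsilon+2\eta_0<1-1/a$. Then $R_{\sigma_0}(\epsilon+2\eta_0)>0$. Given $\sigma_k$ and $\eta_k$, the claim provides $h_k$, $N^{(k)}$ and $\sigma_{k+1}$. We take the $h_k$ increasing, and choose
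$$0<\eta_{k+1}\le\min\big(\eta_k/2,\ 1/(100N^{(k)})\big).$$
Coupling block by block gives
$$\bar d([\sigma_k]_h,[\sigma_{k+1}]_h)\le\eta_k\ \text{ for all }h,\qquad\|[\sigma_k]_h-[\sigma_{k+1}]_h\|\le2\eta_k\ \text{ for }h\le h_k .$$

If two processes are within $\zeta$ in $\bar d$ at all horizons, their rate–distortion functions satisfy $R'(\epsilon)\ge R(\epsilon+\zeta)$. Thus $R_{\sigma_k}(\epsilon)\ge R_{\sigma_0}(\epsilon+2\eta_0)>0$, and the iteration continues.

The processes $[\sigma_k]$ converge in $\bar d$ to a stationary process $\mu$. It is ergodic, since ergodicity is preserved under $\bar d$-limits [19, Section I.9]. Its function $R$ satisfies $R(\epsilon)>0$ and $R_{\sigma_k}(\epsilon)\ge R(\epsilon+2\eta_k)$.

Finally, $\|\mu_{h_k}-[\sigma_{k+1}]_{h_k}\|\le4\eta_{k+1}\le0.04/N^{(k)}$. On $\mu$ at horizon $h_k$, the procedure therefore stops within $N^{(k)}$ samples with probability less than $0.49$. So $N_{h_k}>N^{(k)}$, and
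$$\limsup_{h\to\infty}\tfrac1h\log N_h\ge\lim_{k\to\infty}(1-\eta_k)R(\epsilon+2\eta_k)=R(\epsilon).$$
The shift realises $\mu$ as a deterministic system. ∎

### 3.4 Simulators that can be restarted

Suppose now that a query may either start a new trajectory or restart, with fresh noise, from any state visited earlier. Each query runs for at most $h$ steps, and $N_h$ counts queries.

**Theorem 2.**

**(i)** *With restarts, there is a procedure that is sound on all systems, returns at most $e^{\gamma h}$ states, and has $N_h=e^{o(h)}$ on every stationary system with*
$$I(x_0;\,y_0\dots y_{t-1})=o(t).\tag{4}$$
*A stationary system satisfies (4) if every $T(\cdot|x)$ has a Lebesgue density.*

**(ii)** *Let $\Sigma$ be stationary and deterministic. Consider a procedure with restarts that is sound for the dynamics of $\Sigma$ under every initial distribution. Then $\liminf_h\frac1h\log N_h\ge R(\epsilon)/2$ on $\Sigma$, even if the procedure knows the dynamics and sees the states.*

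*Proof.* (i) By the Markov property,
$$H(U)\ge\sum_{i=1}^KH(U_i\,|\,x_{(i-1)t}).$$
For each sampled trajectory and each $i$, restart $h$ times from $x_{(i-1)t}$, and compute the entropy of the empirical law of $U_i$. By concavity, its expectation is at most $H(U_i|x_{(i-1)t})$. The bias tends to zero as $h\to\infty$, uniformly over laws on the fixed set $C$.

Sum these entropies over $i$, average over the $N$ trajectories and subtract 1. Call the result $\hat H_3$. Each sum lies in $[0,h\log a]$. So for $N\ge ch^2$, Chebyshev's inequality gives, with probability at least $1-\delta'$,
$$\sum_iH(U_i\,|\,x_{(i-1)t})-o(h)\le\hat H_3\le H(U).$$

Run Algorithm 1 with one test per scheme, using $\hat H_3$ at sample size $N=\lceil c_jh^2|\mathcal Z|^K\rceil$, with $c_j$ enlarged as needed. Soundness follows as before. Since $c_j\ge2^j$, reaching sample size $N$ takes $O(h^2N\log N)$ queries.

For a stationary system, $H(U_i|x_{(i-1)t})\ge H(U_1)-I(x_0;B_1)$. For the schemes of Lemma 2, the left side of (3) is thus at most
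$$\epsilon_1+\frac\beta tI(x_0;B_1)+o(1)\qquad(h\to\infty).$$
As $\beta$ does not depend on $t$, (4) lets us fix $t$ so that this is eventually below $\epsilon$. The cost is then at most $e^{\eta h+o(h)}$, and $\eta$ is arbitrary.

If $T$ has densities, the law of $(x_0,x_1)$ has a density $p$ with respect to $\nu\otimes\nu$. Let $\mathcal E=\{p(x_0,x_1)\le L\}$. Given $\mathcal E$, the mutual information of $x_0$ and $x_1$ is at most $\log(L/\mathbb P(\mathcal E))$. Conditioning on whether $\mathcal E$ occurs gives
$$I(x_0;y_0\dots y_{t-1})\le\log(2a)+\log\frac L{\mathbb P(\mathcal E)}+\mathbb P(\mathcal E^c)\,t\log a .$$
Divide by $t$, let $t\to\infty$, and then let $L\to\infty$.

(ii) Repeat the sampling argument of Theorem 1(ii) with a different random system. Keep the dynamics, and let the initial distribution be uniform on $m+N$ independent draws from $\nu$. Each $\theta_i$ is now the Dirac measure at an output word, so Lemma 4 applies with $L=1$. Everything the procedure observes is determined by the initial states it has drawn and its internal randomness, so the argument is otherwise unchanged. ∎

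## 4 Examples

We first give a criterion for tameness. Put
$$\Lambda_t=\sum_{w\in\mathcal A^t}\sup_u\mu(w|u),$$
where $\mu(w|u)$ is the probability that $w$ follows the prefix $u$. The supremum is over prefixes of positive probability, including the empty one. With $S=\sup_u\mu(\cdot|u)/\Lambda_t$, we have $\mu_{Kt}\le\Lambda_t^KS^{\otimes K}$. So a system with $\log\Lambda_t=o(t)$ is tame.

If $T(\cdot|x)\le c\nu$ for all $x$, then $\Lambda_t\le c$. This covers all stationary finite-state systems, after removing states of mass zero. Below, $H_{\rm b}$ is the binary entropy function.

**Example 1 (Hyperbolic systems).** For the doubling map of the introduction, $R(\epsilon)=\log2-H_{\rm b}(\epsilon)$ when $\epsilon\le1/2$. A two-state abstraction is exact. Yet the optimal cost of a sound stopping rule is $\exp\big(\frac h2(\log2-H_{\rm b}(\epsilon))+o(h)\big)$ trajectories.

More generally, consider a mixing subshift of finite type with the Gibbs measure $\nu$ of a Hölder potential. Such systems code mixing $C^2$ Anosov diffeomorphisms with their physical measures [21]. They satisfy $\nu(uv)\le c\,\nu(u)\nu(v)$ on cylinders. An output depending only on the coordinates $-k,\dots,k$ therefore has $\Lambda_t\le ca^{2k}$, and is tame.

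Suppose instead that the discontinuity set of $g$ is null for every invariant measure, and let $\eta>0$. The central cylinders of radius $k$ on which $g$ is not constant decrease to this set. By compactness, for large $k$, every long orbit segment spends at most a fraction $\eta$ of its time in them. The output is then always within distance $\eta$ of a tame output.

Take a law $S$ as in Definition 4 for that tame output, and resample each letter uniformly with probability $\eta$ to obtain $\tilde S$. For large $h=Kt$,
$$\mu_h\le e^{\eta h}(a/\eta)^{\eta h}(1-\eta)^{-h}\,\tilde S^{\otimes K}.$$
Since $\eta$ is arbitrary, the system is tame. Algorithm 1 has the optimal exponent on it, whether or not the output determines the state.

**Example 2 (Sturmian system with a noisy sensor).** Take the Sturmian rotation of [1], which has $t+1$ words of length $t$. Flip each output independently with probability $p\le1/2$. Then $\Lambda_t\le t+1$, so the system is tame.

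Appending the Sturmian word to a description multiplies the length of a list by at most $h+1$. The output therefore has the same rate–distortion function as the flips, namely $R(\epsilon)=H_{\rm b}(p)-H_{\rm b}(\epsilon)$ for $\epsilon\le p$. Without restarts, the optimal exponent is half of this.

If the flips are fresh noise, then $I(x_0;y_0\dots y_{t-1})\le\log(2t+2)$, and restarts reduce the exponent to zero. If the same flips are generated by a chaotic map from an initial condition of unknown law, Theorem 2(ii) shows that restarts do not reduce it. The two systems have the same output law. Only the one whose uncertainty is epistemic, in the terminology of [1], remains expensive to certify.

## 5 Conclusions

The accuracy of a data-driven abstraction can be certified on the fly with no prior knowledge of the system. On a stationary system the optimal sample exponent is half the rate–distortion function. One procedure attains it on all tame stationary systems. The best exponent that one procedure can guarantee on all ergodic systems is the full rate–distortion function.

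These results have two limitations. They are asymptotic in the horizon, and the search over schemes is not practical as it stands. Also, our metric does not control rare events such as a single safety violation, although the lower bounds apply to any stronger metric, including total variation. It remains open to find efficient schemes, to determine the exponent with restarts for systems that mix both kinds of uncertainty, and to treat control inputs.

## References

[1] A. Banse, L. Romao, A. Abate, R. M. Jungers, "Data-driven memory-dependent abstractions of dynamical systems," arXiv:2212.01926, 2022.

[2] P. Tabuada, *Verification and Control of Hybrid Systems*, Springer, 2009.

[3] R. Coppola, A. Peruffo, M. Mazo Jr., "Data-driven abstractions for verification of deterministic systems," arXiv:2211.01793, 2022.

[4] A. Lavaei, S. Soudjani, E. Frazzoli, M. Zamani, "Constructing MDP abstractions using data with formal guarantees," arXiv:2206.14402, 2022.

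[5] A. Banse, G. Delimpaltadakis, L. Laurenti, M. Mazo Jr., R. M. Jungers, "Memory-dependent abstractions of stochastic systems through the lens of transfer operators," HSCC, 2025.

[6] G. Delimpaltadakis, G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[7] D. Ornstein, B. Weiss, "How sampling reveals a process," *Ann. Probab.* 18, 1990.

[8] K. Marton, P. Shields, "Entropy and the consistent estimation of joint distributions," *Ann. Probab.* 22, 1994.

[9] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS* 128, 2018.

[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory* 32, 1986.

[11] O. Goldreich, D. Ron, "On testing expansion in bounded-degree graphs," ECCC, 2000.

[12] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, P. White, "Testing random variables for independence and identity," FOCS, 2001.

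[13] K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld, "Sublinear time algorithms for earth mover's distance," *Theory Comput. Syst.* 48, 2011.

[14] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.* 39, 2009.

[15] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.* 40, 2011.

[16] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.* 33, 1962.

[17] T. Leighton, S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM* 46, 1999.

[18] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica* 15, 1995.

[19] P. Shields, *The Ergodic Theory of Discrete Sample Paths*, AMS, 1996.

[20] R. M. Gray, *Entropy and Information Theory*, 2nd ed., Springer, 2011.

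[21] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Springer, 1975.
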